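# Identifiability in penalized function-on-function regression with estimated smoothing parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tensor product spline estimate of a function-on-function effect depends on two smoothing parameters that are chosen from the data. Scheipl and Greven (2016) showed that, for fixed smoothing parameters, the estimate is unique exactly when the kernels of the marginal design and the marginal penalty do not overlap. They left the case of estimated smoothing parameters open. We treat it for REML, GCV, AIC and BIC, in finite samples and for any response distribution with a density. Let $r$ be the rank of the marginal design and $q$ the dimension of the marginal penalty's kernel. If $r\ne q$, the estimate is almost surely unique if and only if the kernels do not overlap. If $r=q$, this equivalence can fail: different surfaces can be exactly tied with probability tending to one as the noise vanishes. For first order penalties we determine exactly when it fails. The main step is a general result: in every linear model with two quadratic penalties and positive residual degrees of freedom, each of these criteria almost surely selects a unique hat matrix. We also give a sharp stability bound that is uniform in the smoothing parameters, and an extension to additive predictors.

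## 1 Introduction

Functional covariates often vary in far fewer directions than a spline basis for their effect can represent. The data then determine only part of the coefficient surface, and the penalty fills in the rest. With a tensor product penalty, the filled-in part depends on the ratio of two smoothing parameters. Since these are estimated, the surface is well defined only if the whole procedure, including the tuning, has a single answer.

Scheipl and Greven (2016) distinguish *simple* non-identifiability, which a penalty removes, from *persistent* non-identifiability, which it does not. Their main result (Proposition 3.4 there) characterizes the latter by an overlap of two kernels. It assumes fixed smoothing parameters, and the authors explicitly set aside estimated ones, although their simulations use restricted maximum likelihood (REML). In treating that case we find a third kind, *tuning* non-identifiability: every fixed pair of positive smoothing parameters gives a unique surface, but the selection criterion cannot decide between different surfaces.

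Other work on identifiability concerns convolution models (Hooker, 2013), concurrent and historical effects (Kneip et al., 2026), and quadratic effects with ridge penalties (Yap et al., 2026). Scheipl (2026) shows empirically that the selection method strongly affects the estimated surface. To our knowledge, no uniqueness criterion is available for the tuned estimate.

Such a criterion does not follow from convexity, because REML and generalized cross-validation (GCV) can have several local optima even with one smoothing parameter (Reiss and Ogden, 2009; Welham and Thompson, 2009). The closest general result is that of Cox (2020), who obtains almost sure uniqueness of global minimizers from a nondegeneracy condition involving derivatives with respect to the data. We borrow the idea of differentiating in the data. Here, however, it shows only that tied minimizers have equal complexity and equal fitted values, and a rank-deficient design allows very different surfaces to share their fitted values. We close this gap by proving that the entire hat matrix is almost surely unique, and then recovering the surface from it.

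Section 2 defines the model and the estimator. Section 3 contains the results, with the main one in Proposition 3.3, followed by their practical consequences. Section 4 gives an explicit example. The proofs are in the appendix.

## 2 Model and Data Structure

We write ke and im for kernel and image, $\|\cdot\|$ for the Euclidean or spectral norm, and $\succeq$ for the Loewner order. Consider the model
$$Y_i(t)=\int_{\mathcal S}X_i(s)\beta(s,t)\,ds+\varepsilon_{it},\qquad i=1,\dots,N.$$
Represent $\beta$ in a tensor product basis with $K_s$ and $K_t$ marginal functions and coefficient vector $\theta$. Let $X$ hold the covariate values, $W$ the quadrature weights, and $B_s,B_t$ the evaluated marginal bases. The marginal design is $D_s=XWB_s\neq0$. The stacked responses $y\in\mathbb R^n$ have design matrix $D$, which equals $B_t\otimes D_s$ on a common grid. We condition on the design throughout.

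For positive semi-definite $P_s,P_t$ and $\lambda=(\lambda_s,\lambda_t)$, the estimate solves
$$\min_\theta\ \|y-D\theta\|^2+\theta^\top P_\lambda\theta,\qquad P_\lambda=\lambda_sP_1+\lambda_tP_2,\tag{1}$$
where $P_1=I_{K_t}\otimes P_s$ and $P_2=P_t\otimes I_{K_s}$. Put
$$r=\operatorname{rank}(D_s),\qquad q=\dim\operatorname{ke}(P_s).$$
For a difference penalty, $q$ is its order. We use two assumptions.

- **(A1)** $\operatorname{ke}(D)=\mathbb R^{K_t}\otimes\operatorname{ke}(D_s)$ and $\operatorname{rank}(P_t)<K_t$.
- **(A2)** $\operatorname{rank}(D)<n$.

Assumption (A1) holds in the setting of Scheipl and Greven, where the grid is common and $B_t$ has full column rank. It also allows curve-specific response grids whenever $\operatorname{rank}(D)=K_tr$. Assumption (A2) says that the unpenalized fit leaves at least one residual degree of freedom.

All solutions of (1) have the same residual vector $R_\lambda y$, where
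$$I-R_\lambda=D(D^\top D+P_\lambda)^+D^\top$$
is the hat matrix. The minimum in (1) is $y^\top R_\lambda y$. For $\lambda\in(0,\infty)^2$, the kernel of $R_\lambda$ is the fixed space $\mathcal N=D\operatorname{ke}(P_1+P_2)$. Let $\nu=n-\dim\mathcal N$. We consider selection criteria
$$V(\lambda;y)=\psi(R_\lambda)\,y^\top R_\lambda^m y\tag{2}$$
with the following choices.

| Criterion | $m$ | $\psi(R)$ |
|---|---|---|
| REML, error variance profiled out (Wahba, 1985) | 1 | $(\det R)^{-1/\nu}$, determinant taken on $\mathcal N^\perp$ |
| GCV | 2 | $(\operatorname{tr}R)^{-2}$ |
| AIC, BIC | 2 | $\exp(-\alpha\operatorname{tr}R)$, with $\alpha=2/n$ or $(\log n)/n$ |

The infimum of $V$ may be approached only as a smoothing parameter tends to zero or infinity, so we work with sequences. A sequence $\lambda_i\in(0,\infty)^2$ is *minimizing* if $V(\lambda_i;y)\to\inf_\lambda V(\lambda;y)$.

We say that **the tuned estimate is unique at $y$** if there is one $\hat\theta$ such that $\theta_i\to\hat\theta$ for every minimizing sequence and every choice of solutions $\theta_i$ of (1) at $\lambda_i$. This includes existence of the estimate. "Almost every $y$" refers to Lebesgue measure. Such statements hold with probability one whenever $y$ has a density, so the errors may be dependent or non-Gaussian and the mean may be misspecified.

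## 3 Identifiability

We first strengthen the known result for given smoothing parameters, and then turn to estimated ones.

### 3.1 Identifiability for given smoothing parameters

For a common grid, $B_t$ of full column rank, singular $P_t$, and fixed $\lambda_s>0$, $\lambda_t\ge0$, Scheipl and Greven (2016) prove that (1) has a unique solution if and only if
$$\operatorname{ke}(D_s)\cap\operatorname{ke}(P_s)=\{0\}.\tag{3}$$
To let $\lambda$ depend on the data, we need a version that is uniform in $\lambda$.

Let $U$ and $U_0$ have orthonormal columns spanning $\operatorname{im}(D_s^\top)$ and $\operatorname{ke}(D_s)$. Condition (3) says that $U_0^\top P_sU_0$ is invertible. In that case define
$$\kappa=\big\|(U_0^\top P_sU_0)^{-1}U_0^\top P_sU\big\|,$$
with $\kappa=0$ if $r=K_s$. Write $\theta=\theta_++\theta_0$ for the orthogonal decomposition with $\theta_0\in\operatorname{ke}(D)$.

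**Proposition 3.1.** *Assume (A1) and (3). For any real-valued loss $\ell$ and any $\lambda_s>0$, $\lambda_t\ge0$, every minimizer $\hat\theta$ of $\ell(D\theta)+\theta^\top P_\lambda\theta$ satisfies*
$$\|\hat\theta_0\|\le\kappa\|\hat\theta_+\|.$$
*For problem (1) and each such $\lambda$, equality holds for some $y$ with $\hat\theta\neq0$.*

*Proof.* See Appendix A.1. ∎

Thus the part of the estimate that the data cannot see stays controlled, however small or unbalanced the smoothing parameters become. Boundedness of weighted pseudoinverses is classical (Stewart, 1989). Here the exact constant comes from the $s$-direction alone.

### 3.2 Identifiability for estimated smoothing parameters

#### The selected hat matrix

Our first result needs no tensor product structure. It also applies to historical effects, sparsely observed responses and ordinary bivariate smoothing.

**Proposition 3.2.** *Let $D$ be any matrix with $n$ rows and rank less than $n$, and let $P_1,P_2$ be any positive semi-definite penalty matrices. For each criterion in (2) and almost every $y$, the matrices $R_{\lambda_i}$ converge to the same limit along all minimizing sequences.*

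*Proof.* See Appendix A.2. ∎

#### The selected surface

Condition (3) implies $r\ge q$. If the inequality is strict, the selected hat matrix determines how the penalty fills in the surface. This gives our main result.

**Proposition 3.3.** *Assume (A1) and (A2), and use any criterion in (2).*

*a) If (3) fails, the tuned estimate is not unique at any $y$.*

*b) If (3) holds and $r>q$, the tuned estimate is unique at almost every $y$.*

*In particular, for $r\ne q$ the tuned estimate is unique at almost every $y$ if and only if $\operatorname{ke}(D_s)\cap\operatorname{ke}(P_s)=\{0\}$.*

*Proof.* See Appendix A.3. ∎

The required rank does not grow with $K_s$. Given (3), rank two suffices for first order differences and rank three for second order differences.

#### The borderline rank

The restriction $r\neq q$ cannot be removed.

**Proposition 3.4.** *Assume (A1), (A2), (3), $P_t\ne0$ and $r=q$, and use any criterion in (2).*

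*a) If $\operatorname{im}(D_s^\top)\cap\operatorname{ke}(P_s)\ne\{0\}$, the tuned estimate is unique at almost every $y$.*

*b) For $q=1$, the condition in a) is also necessary.*

*c) For every $P_s$ with $1\le q\le K_s/2$, there is a $D_s$ of rank $q$ satisfying (3) for which uniqueness fails on a nonempty open set of $y$.*

*In the failing cases of b) and c) we have $\kappa>0$, and there is a nonempty open set of true coefficients $\theta$ with the following property. If $y=D\theta+\sigma\varepsilon$ and $\varepsilon$ has a density, then with probability tending to one as $\sigma\downarrow0$, two minimizing sequences yield limiting estimates at distance at least $\kappa\|\theta_+\|/2>0$.*

*Proof.* See Appendix A.4. ∎

The ambiguity therefore persists with precise data, and its size is of the largest order that Proposition 3.1 allows.

For a first order difference penalty $P_s$ and $P_t\neq0$, the classification is complete. **The tuned estimate is unique at almost every $y$ if and only if $D_s\mathbf 1\ne0$ and either $r\ge2$ or every row of $D_s$ is constant.**

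#### Additive predictors

Applied models usually contain further terms, such as a functional intercept (Scheipl et al., 2015). For REML, the result extends to any number of terms whose smoothing parameters are estimated jointly. We use (2) with the joint design and penalty.

**Proposition 3.5.** *Let $D=[D^{(1)}|\cdots|D^{(L)}]$ satisfy $\operatorname{rank}(D)=\sum_l\operatorname{rank}(D^{(l)})<n$. Suppose that each term has its own smoothing parameters and is one of the following:*

*(i) a function-on-function term satisfying (A1) and $r\ne q$;*

*(ii) a term with one positive semi-definite penalty, possibly zero, whose kernel meets the kernel of the term's design only in $0$.*

*Then the REML-tuned estimate is unique at almost every $y$ if and only if (3) holds for every term of type (i).*

*Proof.* See Appendix A.5. ∎

### 3.3 Diagnostics, practical recommendations and countermeasures

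**Diagnostics.** The overlap check of Scheipl and Greven needs one addition: check that $r>q$. It is also useful to report $\kappa$, which measures how large the filled-in part of the estimate can be. Both quantities are available before the model is fitted.

**Practical recommendations.** Pre-smoothing should leave a marginal design of rank greater than the penalty order. Keeping only one principal component under first order differences, or two under second order differences, leads either to overlap or to the borderline case.

**Countermeasures.** If (3) holds and $r=q$, one can fix $\lambda_s/\lambda_t$ and estimate only a common factor. The fitted values then determine the surface by (4) below, and Proposition 3.2, with the second penalty set to zero, gives almost sure uniqueness. Alternatively, a full-rank marginal penalty (Marra and Wood, 2011) has $q=0$, so Proposition 3.3 b) applies.

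## 4 Example

Take $K_s=K_t=2$ with first order differences in both directions. Let the rows of $D_s$ be multiples of $(1,0)$, and assume (A1) and (A2). Then (3) holds and $r=q=1$.

In the eigenbasis of $P_t$, the solution of (1) has the two blocks
$$\hat\eta_1(1,1)^\top\quad\text{and}\quad\hat\eta_2(1,v)^\top,\qquad v=\frac{\lambda_s}{\lambda_s+2\lambda_t}.$$
The fit depends only on $(\hat\eta_1,\hat\eta_2)$, and the penalty equals $\xi\hat\eta_2^2$ with $\xi=2\lambda_t(1+v)$. Every criterion in (2) therefore depends on $\lambda$ only through $\xi$. Each $\xi>0$ is compatible with every $v\in(0,1)$.

The matrix $R_\lambda$ has exactly one eigenvalue $\varrho$ in $(0,1)$, and $\varrho$ ranges over this interval as $\xi$ varies. Let $z$ be the coordinate of $y$ along the corresponding unit eigenvector, which does not depend on $\lambda$. Let $\epsilon>0$ be the unpenalized residual sum of squares. The REML criterion is
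$$\varrho^{-1/(n-1)}(\epsilon+\varrho z^2).$$
It is minimized at $\varrho=1/\mathsf F$ whenever $\mathsf F=(n-2)z^2/\epsilon>1$. In that event $\hat\eta_2\ne0$, so a whole segment of surfaces is optimal, all with finite positive smoothing parameters.

For i.i.d. Gaussian errors, $\mathsf F$ has a possibly noncentral $F_{1,n-2}$ distribution. Noncentrality increases its upper tail, and the survival function of $\chi_1^2$ is convex. Jensen's inequality gives
$$\Pr(\mathsf F>1)\ge\Pr(\chi^2_1>1)>0.31.$$
So this model passes the overlap check, yet its REML estimate is non-unique with probability above $0.31$ for every true $\theta$.

## 5 Conclusion and Discussion

Under (A1) and (A2), the kernel overlap criterion remains necessary and sufficient after tuning by REML, GCV, AIC or BIC, except at the single rank $r=q$. At that rank, tuning can itself destroy uniqueness. We have classified this case completely for $q=1$. For $r=q\ge2$ we have given a sufficient condition and counterexamples, but no full classification.

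The results concern global optima, and a numerical optimizer may still stop at a local one. The almost sure statements do not cover discrete responses or the curve-blocked cross-validation studied by Scheipl (2026), and the additive extension is proved only for REML. Finally, a unique estimate need not be accurate, since its component in $\operatorname{ke}(D)$ still rests on the smoothness assumption.

## A Proofs

We use the following standard facts about semialgebraic sets (van den Dries, 1998, Chapters 2–4 and 7).

- Projections, limits, infima and derivatives preserve semialgebraicity. A bounded semialgebraic function of one variable has one-sided limits, also at infinity.
- Projections do not increase dimension. A semialgebraic set with base of dimension at most $a$ and fibres of dimension at most $b$ has dimension at most $a+b$.
- A semialgebraic subset of $\mathbb R^d$ has empty interior if and only if its dimension is below $d$, and it is then a null set. A semialgebraic function on $\mathbb R^d$ is $C^2$ outside a closed set of this kind.

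Throughout, $\mathcal E=\operatorname{im}(D)^\perp$ and $\mathcal Z=\operatorname{im}(D)\cap\mathcal N^\perp$. The corresponding components of $y$ are $y_{\mathcal E}$ and $y_{\mathcal Z}$. Every $R_\lambda$ satisfies $0\preceq R_\lambda\preceq I$ and is the identity on $\mathcal E$.

### A.1 Proof of Proposition 3.1

We eliminate the coefficients in $\operatorname{ke}(D)$ by a blockwise version of the weighted pseudoinverse construction (Eldén, 1982). The notation introduced here is also used in A.3–A.5.

After an orthogonal change of basis, $P_t=\operatorname{diag}(\tau_1,\dots,\tau_{K_t})$ with $\tau_1=0$. Split $\theta$ into blocks $\theta_k\in\mathbb R^{K_s}$, $k=1,\dots,K_t$, and put $\eta_k=U^\top\theta_k$. By (A1), $D\theta=F\eta$, where $F=D(I\otimes U)$ has full column rank. The penalty is
$$\sum_k\theta_k^\top(\lambda_sP_s+\lambda_t\tau_kI)\theta_k.$$
For given $\eta$, its unique minimizer is
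$$\theta_k=H(\lambda_t\tau_k/\lambda_s)\eta_k,\qquad H(x)=U-U_0(U_0^\top P_sU_0+xI)^{-1}U_0^\top P_sU.\tag{4}$$
With $H(\infty)=U$, the function $H$ is continuous on $[0,\infty]$.

Since $(U_0^\top P_sU_0+xI)^{-1}U_0^\top P_sU_0$ is a contraction,
$$\|H(x)-U\|\le\|H(0)-U\|=\kappa.$$
Every minimizer in the proposition has the form (4). Summing squared norms over the blocks gives the bound.

Substituting (4) turns (1) into
$$\min_\eta\ \|y-F\eta\|^2+\eta^\top S_\lambda\eta.$$
Here $S_\lambda$ is block diagonal with blocks $S(\lambda_s,\lambda_t\tau_k)$, defined by
$$x^\top S(a,b)x=\min\{v^\top(aP_s+bI)v:\ U^\top v=x\}.$$
The map $y\mapsto\hat\eta=(F^\top F+S_\lambda)^{-1}F^\top y$ is onto. Choose $y$ so that $\hat\eta_1$ is a leading right singular vector of $H(0)-U$ and all other blocks vanish. Since $\tau_1=0$, equality holds. ∎

We record some properties of this reduction. The function $S(a,b)$ is continuous on $[0,\infty)^2$, because it equals $H(b/a)^\top(aP_s+bI)H(b/a)$ away from the origin and $H$ is bounded. Moreover,
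$$S(a,0)=aS(1,0),\qquad \operatorname{rank}S(1,0)=r-q,\tag{5}$$
$$S(a,b')\succeq S(a,b)+(b'-b)I\qquad(b'\ge b).\tag{6}$$
For (5), note that $\operatorname{ke}S(1,0)=U^\top\operatorname{ke}(P_s)$ and that $U^\top$ is injective on $\operatorname{ke}(P_s)$ by (3). Inequality (6) follows from $\|v\|\ge\|U^\top v\|$. Finally, for positive $\lambda$ we have $\mathcal N=F\operatorname{ke}(S_\lambda)$, so $\dim\mathcal Z=\operatorname{rank}(S_\lambda)$.

### A.2 Proof of Proposition 3.2

Let $\overline{\mathcal R}$ be the closure of $\{R_\lambda:\lambda\in(0,\infty)^2\}$, which is compact. By assumption $\mathcal E\ne\{0\}$, so we may restrict attention to $y_{\mathcal E}\neq0$. Then $y^\top R^my\ge\|y_{\mathcal E}\|^2>0$, and $V$ extends continuously to a map $\overline{\mathcal R}\to(0,\infty]$. It suffices to show that this map has only one minimizer for almost every $y$. This is trivial if $\mathcal Z=\{0\}$, so assume otherwise.

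**Step 1: differentiation in the data.** This step holds for any number of penalties. Let $\bar V(y)=\inf_\lambda V(\lambda;y)$. Since $V\ge\psi\|y_{\mathcal E}\|^2$, the infimum can locally be restricted to matrices with bounded $\psi$. Hence $\bar V$ is locally Lipschitz and, by Rademacher's theorem, differentiable almost everywhere.

If $R$ is a minimizer at $y$, its quadratic form dominates $\bar V$ and touches it at $y$. At a point of differentiability, therefore,
$$\nabla\bar V(y)=2\psi(R)R^my.\tag{7}$$
The $\mathcal E$-component of this vector is $2\psi(R)y_{\mathcal E}$. Any two minimizers $R,R'$ thus satisfy
$$\psi(R)=\psi(R')<\infty,\qquad \Delta y=0,\quad\text{where }\Delta=R^m-R'^m.\tag{8}$$

The first condition implies $\operatorname{rank}\Delta\ge2$ whenever $R\ne R'$. Otherwise $\Delta$ would be semi-definite, so $R$ and $R'$ would be ordered; for $m=2$ this uses operator monotonicity of the square root. Ordered positive semi-definite matrices with equal trace, or with equal positive determinant, coincide.

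**Step 2: coordinates.** The criterion ignores the component of $y$ in $\mathcal N$. For the rest of this proof we work on the $\nu$-dimensional space $\mathcal N^\perp=\mathcal Z\oplus\mathcal E$.

Choose a coefficient basis in which $P_1$ and $P_2$ are diagonal, with pairs of diagonal entries either $(0,0)$ or $(p_j,1-p_j)$, where $0\le p_j\le1$. For the latter coordinates, let $z_j$ be the projection of the $j$th design column onto $\mathcal N^\perp$. Writing $\lambda=(\rho,1)/\gamma$ gives the usual mixed model form
$$R_\lambda=(I+\gamma C(\rho))^{-1},\qquad C(\rho)=\sum_j\frac{z_jz_j^\top}{p_j\rho+1-p_j}.\tag{9}$$
The matrix $C(\rho)$ is positive definite on $\mathcal Z$ and zero on $\mathcal E$.

For REML put $c=1-\det R$ and $\bar c=1$. For the other criteria put $c=\operatorname{tr}(I-R)$ and $\bar c=\dim\mathcal Z$. In each case $\psi$ is a strictly increasing function of $c$. For fixed $\rho$, the map $\gamma\mapsto c$ has positive derivative and range $(0,\bar c)$. Thus $R=R(c,\rho)$ is real analytic and semialgebraic on $(0,\bar c)\times(0,\infty)$. The limits $R(c,0)$ and $R(c,\infty)$ exist and are semialgebraic in $c$.

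We have $\|\partial_\gamma R\|\le\operatorname{tr}(RCR)$. For REML, $\partial_\gamma c=(1-c)\operatorname{tr}(RC)\ge(1-c)\operatorname{tr}(RCR)$. For the other criteria, $\partial_\gamma c=\operatorname{tr}(RCR)$. So $R(c,\rho)$ is locally Lipschitz in $c$, uniformly in $\rho$. Consequently, every element of $\overline{\mathcal R}$ with $0<c<\bar c$ equals $R(c,\rho)$ for some $\rho\in[0,\infty]$.

At $c=0$ the only element is $I$. At $c=\bar c$ the REML criterion is infinite, and for the other criteria the only element is the projection onto $\mathcal E$. Distinct minimizers satisfying (8) therefore have the form
$$R=R(c,\rho),\qquad R'=R(c,\rho'),\qquad 0<c<\bar c,\quad \rho,\rho'\in[0,\infty].$$

**Step 3: counting dimensions.** Call $\rho$ interior if $0<\rho<\infty$. A minimizer with interior $\rho$ is stationary in $\gamma$. Using $\gamma\partial_\gamma R=-R(I-R)$, this gives
$$y^\top R^my=w\,y^\top Qy,\qquad Q=\frac{R^m(I-R)}{\operatorname{tr}\{R^{m-1}(I-R)\}},\tag{10}$$
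where $w=\nu$ for REML, $w=\nu-c$ for GCV, and $w=2/\alpha$ for AIC and BIC. The common form of the REML and GCV equations was noted by Reiss and Ogden (2009).

For a triple $(c,\rho,\rho')$ with $R\ne R'$, define its *fibre* as the set of $y$ with $y_{\mathcal E}\ne0$ that satisfy $\Delta y=0$ and satisfy (10) for each of $\rho,\rho'$ that is interior. The fibres form a semialgebraic family. We must show that their union has dimension at most $\nu-1$.

Every fibre has dimension at most $\nu-2$ by Step 1. Equation (10) fails for every nonzero $y\in\mathcal E$, and $\mathcal E\subset\operatorname{ke}\Delta$. Hence the bound improves to $\nu-3$ if at least one of $\rho,\rho'$ is interior.

Triples with no interior entry form a one-dimensional set, and triples with exactly one form a two-dimensional set. Each of these two classes contributes dimension at most $\nu-1$. It remains to consider the connected open set
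$$\mathcal T=(0,\bar c)\times(0,\infty)^2.$$
It is enough to show that, outside a subset of $\mathcal T$ of dimension at most two, the fibres are empty or have dimension at most $\nu-4$. We use the fact that the zero set of a nonzero analytic semialgebraic function on $\mathcal T$ has dimension at most two.

If $\operatorname{rank}\Delta\ge3$ somewhere on $\mathcal T$, apply this fact to a $3\times3$ minor. Off its zero set, $\Delta y=0$ and (10) give the bound $\nu-4$. If $\Delta\equiv0$, there is nothing to prove. If $\dim\mathcal Z\le2$, then $\operatorname{ke}\Delta=\mathcal E$ whenever $\Delta\ne0$, and the fibres are empty.

**Step 4: differences of rank two.** In the remaining case, $\dim\mathcal Z\ge3$, $\Delta\not\equiv0$, and $\operatorname{rank}\Delta\in\{0,2\}$ throughout $\mathcal T$. Where the rank is two, put $\mathcal K=\mathcal Z\cap\operatorname{ke}\Delta$. This space has dimension $\dim\mathcal Z-2\ge1$.

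For $y$ in the fibre, $y_{\mathcal Z}\in\mathcal K$. Subtracting the two equations (10), which have the same $w>0$, gives
$$y_{\mathcal Z}^\top(Q-Q')y_{\mathcal Z}=0.$$
If this quadratic form is nonzero on $\mathcal K$, then $y_{\mathcal Z}$ lies in a set of dimension at most $\dim\mathcal Z-3$. Given $y_{\mathcal Z}$, equation (10) fixes $\|y_{\mathcal E}\|$. The fibre then has dimension at most $\nu-4$.

Wherever $\operatorname{rank}\Delta=2$, the matrix
$$\Pi=\Delta^2-(\operatorname{tr}\Delta)\Delta+\tfrac12\{(\operatorname{tr}\Delta)^2-\operatorname{tr}(\Delta^2)\}I$$
is a nonzero multiple of the orthogonal projection onto $\operatorname{ke}\Delta$. It therefore suffices to find one point of $\mathcal T$ at which the analytic semialgebraic function $\Pi(Q-Q')\Pi$ is nonzero.

Let $\Gamma(\rho)=C(\rho)/\operatorname{tr}C(\rho)$. This rational function is not constant, since $\Delta\not\equiv0$. We claim that $\operatorname{tr}\{\Gamma(\rho)^2\}$ is not constant either. Some $j$ has $p_j>0$ and $z_j\ne0$, so for non-real $\rho$,
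$$\operatorname{Im}\operatorname{tr}C(\rho)=-\operatorname{Im}(\rho)\sum_j\frac{p_j\|z_j\|^2}{|p_j\rho+1-p_j|^2}\ne0.$$
Thus $\Gamma$ has no non-real poles. If $\operatorname{tr}(\Gamma^2)$ were constant on $(0,\infty)$, it would be constant as a rational function. The real symmetric matrices $\Gamma(\rho)$ would then be bounded on the real line. So $\Gamma$ would have no pole on the Riemann sphere and would be constant, a contradiction.

Fix $\rho,\rho'$ for which $g=\operatorname{tr}\{\Gamma(\rho)^2\}$ and $g'=\operatorname{tr}\{\Gamma(\rho')^2\}$ differ, and let $c\downarrow0$. By (9),
$$I-R=c\Gamma+O(c^2),\qquad M:=I-R^m=mc\Gamma+O(c^2).$$
In particular, $\Delta\ne0$ for small $c$. Take any unit vector $x\in\mathcal K$. We compare the numerators and denominators of $x^\top Qx$ and $x^\top Q'x$.

For a constant $k_m$ depending only on $m$,
$$R^m(I-R)=(I-M)\{I-(I-M)^{1/m}\}=M/m+k_mM^2+O(c^3).$$
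Since $Mx=M'x$, we have both $x^\top Mx=x^\top M'x$ and $x^\top M^2x=x^\top M'^2x$. The numerators therefore differ by $O(c^3)$. Each is at least a positive constant times $c$, because $\Gamma$ and $\Gamma'$ are positive definite on $\mathcal Z$. Their ratio is $1+O(c^2)$, uniformly in $x$.

By the definition of $c$, the denominator is
$$\operatorname{tr}(I-R)=c+\tfrac12(1-g)c^2+O(c^3)\qquad(m=1),$$
$$\operatorname{tr}(R-R^2)=c-gc^2+O(c^3)\qquad(m=2).$$
The ratio of the denominators is $1+\frac m2(g'-g)c+O(c^2)$. Hence $x^\top Qx\ne x^\top Q'x$ for small $c$, as required. ∎

### A.3 Proof of Proposition 3.3

a) Take nonzero $u_s\in\operatorname{ke}(D_s)\cap\operatorname{ke}(P_s)$ and nonzero $u_t\in\operatorname{ke}(P_t)$. Adding $u_t\otimes u_s$ to a solution of (1) gives another solution, for every $\lambda$ and $y$.

b) Fix $y$ with $y_{\mathcal E}\ne0$ outside the null set of Proposition 3.2. We begin with two observations that also hold when $r=q$.

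*First, if $\mathcal Z\neq\{0\}$, no minimizing sequence has $S_{\lambda_i}\to0$.* Otherwise $R_{\lambda_i}$ would tend to the projection onto $\mathcal E$, where the REML criterion is infinite. For the other criteria, take $\rho=1$ and $\gamma\to\infty$ in (9). Then
$$\|Ry\|^2=\|y_{\mathcal E}\|^2+O(\gamma^{-2}),\qquad \operatorname{tr}R=\dim\mathcal E+\gamma^{-1}\operatorname{tr}\{C(1)^+\}+O(\gamma^{-2}).$$
Hence $V$ is strictly smaller at large finite $\gamma$ than at that projection.

*Second, the hat matrix determines the limiting reduced penalty.* We have $I-R_\lambda=FJ_\lambda F^\top$ with $J_\lambda=(F^\top F+S_\lambda)^{-1}$. As $F$ has full column rank, $J_{\lambda_i}$ has the same limit along all minimizing sequences. So does $\eta_i=J_{\lambda_i}F^\top y$; call its limit $\hat\eta$. With $\omega=\|F\|^2$,
$$(\omega I+S_\lambda)^{-1}=J_\lambda\{I+(\omega I-F^\top F)J_\lambda\}^{-1}.$$
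The right side is continuous in $J_\lambda\succeq0$, because a product of two positive semi-definite matrices has nonnegative eigenvalues. Therefore the limits
$$L_k=\lim_i\{\omega I+S(\lambda_{s,i},\lambda_{t,i}\tau_k)\}^{-1}\tag{11}$$
exist and do not depend on the minimizing sequence.

By Proposition 3.1, the estimates $\theta_i$ are bounded. Pass to any subsequence with $\theta_i\to\theta^*$ and $\lambda_i\to\lambda^*\in[0,\infty]^2$. It suffices to show that $\hat\eta$ and the $L_k$ determine $\theta^*$.

By (5), $S(1,0)\ne0$, and the smallest eigenvalue of $L_1$ is $1/(\omega+\lambda_s^*\|S(1,0)\|)$. This determines $\lambda_s^*$.

Suppose $\lambda_s^*=\infty$. Since $\theta_i^\top P_{\lambda_i}\theta_i\le\|y\|^2$, every block $\theta_k^*$ lies in $\operatorname{ke}(P_s)$. By (3), the equation $U^\top\theta_k^*=\hat\eta_k$ then determines it.

Suppose $\lambda_s^*<\infty$. Blocks with $\tau_k=0$ equal $H(0)\hat\eta_k$. For a block with $\tau_k>0$, we have $L_k=0$ if $\lambda_t^*=\infty$, by (6). Otherwise
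$$L_k=\{\omega I+S(\lambda_s^*,\lambda_t^*\tau_k)\}^{-1}.$$
By (6) again, $L_k$ determines $\lambda_t^*$. The first observation excludes $\lambda^*=(0,0)$. Hence $\lambda_{t,i}/\lambda_{s,i}$ converges to the determined value $\lambda_t^*/\lambda_s^*\in[0,\infty]$, and (4) determines $\theta_k^*$.

The final assertion follows because $r<q$ forces (3) to fail. ∎

### A.4 Proof of Proposition 3.4

Let $\Phi(x)=U^\top(I+xP_s)^{-1}U$ and let $\Pi_s$ be the orthogonal projection onto $\operatorname{ke}(P_s)$. The function $\Phi$ is nonincreasing from $\Phi(0)=I$ to $\Phi(\infty)=U^\top\Pi_sU$. The latter is positive definite by (3) and $r=q$. With $\rho=\lambda_s/\lambda_t$, the blocks of $S_\lambda$ are
$$0\quad(\tau_k=0),\qquad \lambda_t\tau_k\,\Phi(\rho/\tau_k)^{-1}\quad(\tau_k>0).\tag{12}$$

**Sufficiency.** If $P_sU=0$, then $H\equiv U$, and Proposition 3.2 proves a). Otherwise $\operatorname{tr}\Phi$ is strictly decreasing. Under the condition in a), all $\Phi(x)$ fix a common nonzero vector. Thus no two of the matrices $\Phi(x)$, $x\in[0,\infty]$, are proportional.

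Follow A.3, taking a subsequence along which also $\rho_i\to\rho^*\in[0,\infty]$. By (12) and the first observation there, $\lambda_t^*>0$. The limits (11) determine whether $\lambda_t^*=\infty$. If so, $\theta_k^*=0$ whenever $\tau_k>0$, because the penalty is bounded. If not, they determine $\Phi(\rho^*/\tau_k)$ up to a scalar, and hence $\rho^*$. In both cases, (4) then determines all blocks of $\theta^*$. This proves a).

**Designs with ties.** We show that uniqueness fails whenever
$$\Phi(x)=\operatorname{diag}(\phi_1(x),\dots,\phi_q(x)),\qquad \phi_1\le\phi_j\ \text{ for all }j,\qquad \Phi(\infty)=hI,\quad 0<h<1.\tag{13}$$
For $q=1$, this holds whenever the condition in a) fails.

For c), take an orthonormal basis $u_1,\dots,u_q$ of $\operatorname{ke}(P_s)$ and orthonormal eigenvectors $v_1,\dots,v_q$ of $P_s$ with eigenvalues $\mu_1\ge\dots\ge\mu_q>0$. Let $U$ have columns $(u_j+v_j)/\sqrt2$, and take any $D_s$ with row space $\operatorname{im}(U)$. Then (3) holds, and (13) holds with $\phi_j(x)=\{1+(1+x\mu_j)^{-1}\}/2$.

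Assume (13). Let $\tau_*$ be the smallest positive eigenvalue of $P_t$, and let $e_*$ be the first coordinate vector of a block with $\tau_k=\tau_*$. Put
$$G=\operatorname{diag}(\tau_k/\tau_*)\otimes I_q,\qquad \xi=e_*^\top S_\lambda e_*.$$
The pair $(\xi,\rho)$ ranges over $(0,\infty)^2$. For $\tau_k>0$ we have $h\le\phi_1(\rho/\tau_*)\le\phi_j(\rho/\tau_k)\le1$. Hence (12) gives
$$h\xi G\preceq S_\lambda\preceq\xi G.\tag{14}$$
For fixed $\xi$, the matrix $S_\lambda$ tends to $\xi G$ *both* as $\rho\to0$ and as $\rho\to\infty$. We now find data for which such a common limit is optimal.

Consider the open set of data
$$y=F\bar\eta+y_{\mathcal E},\qquad \|\bar\eta-e_*\|<\delta,\qquad 0<\epsilon:=\|y_{\mathcal E}\|^2<\epsilon_0,\tag{15}$$
where $\delta\le1/5$ and $\epsilon_0\le1$ will be chosen. Below, positive constants $C_j$ and the constants implicit in $\asymp$ and $O(\cdot)$ depend only on the design, the penalties and the criterion.

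**The optimal scale.** Put $\bar\xi=\xi/(1+\xi)$ and $d=\dim\mathcal Z$, so that $0<d<\nu$. The eigenvalues of $R_\lambda$ on $\mathcal Z$ are $x/(1+x)$, where $x$ runs through the positive eigenvalues of $(F^\top F)^{-1}S_\lambda$. By (14), they are all $\asymp\bar\xi$. Also $\|y_{\mathcal Z}\|\asymp1$, since $\bar\eta$ is bounded and stays away from $\operatorname{ke}(G)$.

For REML it follows that $V\asymp(\epsilon+\bar\xi)\bar\xi^{-d/\nu}$. Thus $V\le2\inf V$ forces $\bar\xi\asymp\epsilon$.

For the other criteria, let $\psi_0$ be the value of $\psi$ at the unpenalized fit. Then
$$V-\psi_0\epsilon=\psi\|Ry_{\mathcal Z}\|^2-(\psi_0-\psi)\epsilon.$$
The two terms on the right are $\asymp\bar\xi^2$ and $\asymp\bar\xi\epsilon$. The infimum of their difference is therefore at most $-C_1\epsilon^2$, and any value below $-C_1\epsilon^2/2$ forces $\bar\xi\asymp\epsilon$.

For small $\epsilon_0$, every minimizing sequence thus eventually has $\xi\asymp\epsilon$.

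**The optimal ratio.** Take $\lambda$ with $\xi\asymp\epsilon$. Put $\Lambda=\xi G-S_\lambda$ and $S_u=S_\lambda+u\Lambda$ for $0\le u\le1$. The matrix $\Lambda$ is diagonal and positive semi-definite, vanishes on $\operatorname{ke}(G)$, and satisfies $\Lambda e_*=0$. Every $S_u$ satisfies (14).

Evaluate $R$, $V$, $J=(F^\top F+S_u)^{-1}$ and $\hat\eta$ for the reduced problem with penalty $S_u$. We have $\hat\eta=\bar\eta-JS_u\bar\eta=\bar\eta+O(\epsilon)$. For $\epsilon_0$ small relative to $\delta$, this gives
$$\|\hat\eta-e_*\|\le2\delta,\qquad\|\Lambda\hat\eta\|\le2\delta\operatorname{tr}\Lambda,\qquad\hat\eta^\top\Lambda\hat\eta\le4\delta^2\operatorname{tr}\Lambda.$$

For REML, $\det R$ is a constant times $\det J$ times the product of the positive entries of $S_u$. Hence
$$\partial_u\log V=\frac{\hat\eta^\top\Lambda\hat\eta}{y^\top Ry}-\frac1\nu\operatorname{tr}\{(S_u^+-J)\Lambda\}\le\Big(\frac{4\delta^2-C_2}{\epsilon}+C_3\Big)\operatorname{tr}\Lambda.$$

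For the other criteria,
$$\partial_u\|Ry\|^2=2\hat\eta^\top S_uJ\Lambda\hat\eta\le C_4\epsilon\delta\operatorname{tr}\Lambda,\qquad \partial_u\operatorname{tr}R=\operatorname{tr}(JF^\top FJ\Lambda)\ge C_5\operatorname{tr}\Lambda.$$
Since $\|Ry\|^2\ge\epsilon$ and the derivative of $\log\psi$ in $\operatorname{tr}R$ is at most a negative constant,
$$\partial_u\log V\le(C_4\delta-C_6)\operatorname{tr}\Lambda.$$

Choose first $\delta$ and then $\epsilon_0$ small enough that these bounds are nonpositive. Replacing $S_\lambda$ by $\xi G$ then does not increase $V$. Along a minimizing sequence, take a subsequential limit $\xi^*\in(0,\infty)$ of $\xi$. The value of $V$ at $\xi^*G$ is at most $\inf_\lambda V$. Therefore, fixing $\xi=\xi^*$ and letting $\rho\to0$ or $\rho\to\infty$ gives two minimizing sequences.

**The two estimates.** By (4), their limiting blocks for $\tau_k>0$ are $U\hat\eta_k$ and $H(0)\hat\eta_k$. Here $H(0)=\Pi_sU/h$, because this matrix is annihilated by $P_s$ and is a right inverse of $U^\top$. Thus
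$$\|(H(0)-U)x\|^2=(h^{-1}-1)\|x\|^2\quad\text{for all }x,$$
and $\kappa^2=h^{-1}-1>0$. For all data in (15), the two estimates are at distance at least $\kappa(1-2\delta)$. This proves b) and c).

Finally, let $\|(I\otimes U^\top)\theta-e_*\|<\delta$. Then $y=D\theta+\sigma\varepsilon$ satisfies (15) with probability tending to one as $\sigma\downarrow0$. The claimed distance follows from $1-2\delta\ge(1+\delta)/2\ge\|\theta_+\|/2$. ∎

### A.5 Proof of Proposition 3.5

Necessity follows as in A.3 a). For sufficiency, reduce every term as in A.1. A term of type (ii) is the case $K_t=1$, $P_t=0$, so its coefficients are a fixed linear function of its reduced coefficients. By the rank assumption, the joint reduced design $F$ has full column rank.

The REML value function $\bar V$ is semialgebraic. It is therefore $C^2$ on an open semialgebraic set $\Omega$ of full measure on which $y_{\mathcal E}\ne0$. By (7), for $y\in\Omega$ all minimizing sequences have the same limits $\psi(y)$ and $\hat\eta(y)$, and
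$$\nabla\bar V(y)=2\psi(y)\{y-F\hat\eta(y)\}.\tag{16}$$
This settles the terms of type (ii).

Fix a term of type (i), for which now $r>q$. Let $F_k$ be the columns of $F$ belonging to its $k$th block, and put $g_k=F_k^\top(y-F\hat\eta)$. Along a minimizing sequence, the normal equations give
$$S(\lambda_{s,i},\lambda_{t,i}\tau_k)\eta_{k,i}\to g_k,\qquad \eta_{k,i}\to\hat\eta_k.\tag{17}$$
By (5), we can choose $x$ with $S(1,0)x\ne0$. Put $f=F_1x$, so that $f\notin\mathcal N$.

*The parameter $\lambda_{s,i}$ stays away from zero.* We have $f^\top R_\lambda f\le\lambda_sx^\top S(1,0)x$. If $\lambda_{s,i}\to0$ along a subsequence, the smallest eigenvalue of $R_{\lambda_i}$ on $\mathcal N^\perp$ would tend to zero. Then $V\to\infty$, which is impossible.

*We have $g_1\ne0$ for almost every $y$.* Otherwise the semialgebraic set $\{y\in\Omega:F_1^\top\nabla\bar V(y)=0\}$ contains a ball. On this ball, (17) and the preceding paragraph give $S(1,0)\hat\eta_1=0$.

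Differentiating $f^\top\nabla\bar V=0$ gives $(\nabla^2\bar V)f=0$, so $\nabla\bar V$ is constant in the direction $f$ within the ball. So is $y_{\mathcal E}$. By (16), $\psi$ and the residual $y-F\hat\eta$ are then constant in that direction too. Consequently,
$$\hat\eta_1(y+uf)=\hat\eta_1(y)+ux$$
for small $u$. This contradicts $S(1,0)\hat\eta_1\equiv0$.

*The coefficients are determined.* Let $g_1\ne0$. By (4), the term's estimates are bounded. Take subsequential limits $\theta^*$ and $\lambda^*$ as in A.3. By (5) and (17),
$$\lambda_s^*=\frac{\|g_1\|}{\|S(1,0)\hat\eta_1\|}\in(0,\infty].$$
If $\lambda_s^*=\infty$, the argument of A.3 determines $\theta^*$.

Otherwise, blocks with $\tau_k=0$ equal $H(0)\hat\eta_k$, and blocks with $\hat\eta_k=0$ vanish because $H$ is bounded. For any remaining block, (6) and (17) give $\lambda_t^*<\infty$ and
$$\hat\eta_k^\top S(\lambda_s^*,\lambda_t^*\tau_k)\hat\eta_k=\hat\eta_k^\top g_k.$$
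The left side is strictly increasing in $\lambda_t^*$ by (6). This determines $\lambda_t^*$, and (4) determines $\theta_k^*$. ∎
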